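# Horizon-free Off-policy Evaluation under Two-way Unmeasured Confounding: Minimax Rates for Policies that Do Not Mix

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a policy that need not mix can be evaluated under two-way unmeasured confounding. We consider $N$ recurrent logged trajectories from a tabular model, with a finite, recoverable time-specific confounder and an arbitrary trajectory-specific confounder. The latter cannot be estimated consistently, however long the trajectories are. We show that the policy value can be, with an error that does not grow with the horizon. The minimax error has order $C/\log N$ under coverage coefficient $C$. It is $N^{-1/(2C)}$, up to logarithms, when coverage holds along each path. Both rates are attained by an explicit extrapolated bootstrap.

## 1 Introduction

Many policies have lasting consequences. If a machine is never overhauled, one rare failure determines all later rewards. Without confounding, off-policy evaluation (OPE) of such policies is well understood. Trajectories can be pooled, and tabular models with sufficient coverage admit the rate $N^{-1/2}$ (Yin and Wang, 2020).

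Yu et al. (2024) introduced two-way unmeasured confounding, in which each trajectory and each time point carries a latent variable. Their deconfounder estimates these variables and simulates the target policy. Its error bound contains $CT\varepsilon_{\mathcal P}+cT\varepsilon_{U,W}$, where $T$ is the horizon and the two $\varepsilon$'s are assumed estimation errors. They attribute the factor $T$ to error accumulation, which ergodicity may prevent. This leaves open whether the value of a non-mixing policy can be estimated at all over long horizons.

The closest earlier work falls into three groups.

1. ***Methods that recover the confounders.*** Kausik et al. (2022) obtain root-$N$ guarantees for finitely many well-separated trajectory types under a mixing behavior policy. Bian et al. (2023) treat additive two-way effects. Abadie et al. (2024) and Deaner et al. (2025) estimate treatment effects in latent factor panels, where no counterfactual state has to be propagated.

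2. ***Methods that leave the confounders hidden.*** Hu and Wager (2023) obtain polynomial rates from known propensities and mixing under the target policy. Kwon et al. (2024) avoid separation in latent MDPs by using interventions, at a cost exponential in the number of types.

3. ***Methods for estimating the unseen.*** Orlitsky et al. (2016) and Hao et al. (2018) extrapolate additive properties of a distribution to a larger sample. Polyanskiy et al. (2017), Polyanskiy and Wu (2019) and Jana et al. (2020) find sharp rates for related problems by complex analysis. We borrow their idea of interpolating across a strip, and our lower bounds use priors of the kind developed in this literature.

We impose no separation, finiteness or smoothness on the trajectory-specific confounder, and no mixing on the target policy. The behavior policy is unknown. We require instead that the logged trajectories revisit their states and actions at a steady rate.

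Our contributions are: (1) an estimator with horizon-free error $O(C/\log N)$ under the coverage assumption of Yu et al.; (2) the rate $N^{-1/(2C)}$ under pathwise coverage; (3) matching lower bounds for every $C>1$. The main new tool extrapolates *any* bounded function of a vector of Poisson counts, with the sharp exponent and uniformly in the Poisson means.

## 2 Two-way Unmeasured Confounding over Long Horizons

The spaces $\mathcal O$, $\mathcal A$ and $\mathcal W$ of observations, actions and time-specific confounders are finite. The space $\mathcal U$ is arbitrary. The data are generated as follows.

- The pairs $(U_i,O_{i,1})$, $i\le N$, are i.i.d. The sequence $W=(W_1,\dots,W_T)$ is independent of them and has an arbitrary law.
- Independently across trajectories, $A_{i,t}\sim\pi_b(\cdot\mid O_{i,t},U_i,W_t)$ and $(R_{i,t},O_{i,t+1})\sim\mathcal P(\cdot\mid A_{i,t},O_{i,t},U_i,W_t)$.

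The target policy $\pi$ may depend on time and on all past observations and actions. Rewards lie in $[0,1]$. Replacing each reward by a Bernoulli variable with that mean, we may take them binary. We drop the index $i$ for a generic trajectory and put

$$F=\frac1T\sum_{t=1}^TR_t,\qquad \eta^\pi=\mathbb E^\pi F,\qquad \eta^\pi(W)=\mathbb E^\pi(F\mid W).$$

Call $S_t=(O_t,A_t,W_t)\in\mathcal S$ the *cell* and $Y_t=(R_t,O_{t+1})\in\mathcal Y$ the *outcome*. Write $p_u(y\mid s)$ for the transition law, $K=|\mathcal S||\mathcal Y|$ and $\ell=\log N$. Let $n_t(s)$ count the visits to $s$ up to time $t$, and let $\mu_u(s)=\mathbb E[n_T(s)\mid U=u]$ under the behavior policy. The law of $U$ does not depend on the policy, so the coverage assumption of Yu et al. reads

$$\mathbb E^\pi[n_T(s)\mid U=u]\le C\mu_u(s)\quad\text{for all }s,u.\tag{1}$$

Some further condition on the logged data is necessary.

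**Proposition 1** (Coverage alone does not identify the value). For all large $T$, there are two models that satisfy (1) with $C=6$, generate the same data law for every $N$, and have values differing by more than $0.08$.

A second obstacle remains when the logged data mix rapidly.

**Maintenance example.** Let $\mathcal O=\mathcal A=\{0,1\}$, $|\mathcal W|=1$, $R_t=O_t$ and $O_1\sim\mathrm{Bern}(\epsilon)$. Action 0 redraws the state from $\mathrm{Bern}(\epsilon)$. Action 1 leaves state 0 unchanged and turns state 1 into state 0 with probability $q$. Logged actions are i.i.d. $\mathrm{Bern}(\lambda)$, and $\pi$ always takes action 1.

Take $\epsilon=\lambda=1/2$ and $q=U/T$, with $U$ uniform on $\{0,1\}$ and $T\ge2$. The two types have values $1/2$ and at most $3/8$. Their logged trajectories can be coupled to agree with probability at least $(1-1/T)^T\ge1/4$. Every estimator of $U_i$ therefore errs with probability at least $1/8$, even if the model is known. No argument that controls each trajectory's error separately can give consistency here.

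## 3 Extrapolated Deconfounder

We aim at the average of what a simulator would return if each trajectory supplied $\Gamma$ times as much data.

**Time labels.** This step adapts the pseudo-distance of Zhang et al. (2017). Let $e_{i,t}$ be the indicator vector of $(A_{i,t},Y_{i,t})$. Put $\tau_0=\lceil\ell^3\rceil+1$ and $r_N=10\sqrt{\log(NT)/N}$. For four times that are pairwise at least $\tau_0$ apart, compute

$$M(t_1,\dots,t_4)=\frac1N\sum_i\mathbf 1\{O_{i,t_1}=\dots=O_{i,t_4}\}\,\langle e_{i,t_1}-e_{i,t_2},\,e_{i,t_3}-e_{i,t_4}\rangle .$$

Link $t_1$ and $t_2$ if $|t_1-t_2|\ge\tau_0$ and $M\le r_N$ for all such $t_3,t_4$. The connected components define labels $\widehat W_t$. If there are more than $|\mathcal W|$ components, we output zero.

**Poisson counts.** Let $t_0=\lceil T/\ell\rceil$. For each trajectory and each cell $s$, draw

$$J_s\sim\mathrm{Poi}(m(s)),\qquad m(s)=(1-4/\ell)\,T\,n_{t_0}(s)/t_0 .$$

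Let $X(s,y)$ count outcome $y$ among the first $J_s$ visits to $s$ after time $t_0$. If there are fewer visits, use all of them.

**Simulated value.** For a count vector $x\in\mathbb N^K$, write $x(s)=\sum_yx(s,y)$. Let $f(x)\in[0,1]$ be the expectation of $F$ when $\pi$ is run from $O_1$ along $\widehat W$ in one of two simulators.

- The *plug-in simulator* draws outcome $y$ in cell $s$ with probability $x(s,y)/x(s)$, or uniformly if $x(s)=0$.
- The *replay simulator*, as in Mandel et al. (2016), draws without replacement from an urn with contents $x(s,\cdot)$. It returns zero if it needs an empty urn.

**Extrapolation.** For $\gamma>0$ and complex $v$ with $\Re v>\gamma$, define

$$\varphi_{v,\gamma}(z)=1-\frac{2\gamma(1-z)}{(v+1)-(v-1)z}.$$

With $[z^x]$ denoting a power series coefficient, let

$$f_v(X)=\sum_{x\in\mathbb N^K}f(x)\prod_{j=1}^K[z^{x_j}]\,\varphi_{v,\Gamma}(z)^{X_j}.$$

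For large real $v$, this is a bootstrap mean in which each recorded transition is copied $\Gamma$ times on average. If $X$ is Poisson, the bootstrapped counts have variance $v$ times their mean. A larger Poisson sample would have $v=1$.

In the spirit of simulation-extrapolation (Cook and Stefanski, 1994), we reach $v=1$ by analytic continuation. Given $\Gamma\ge1$, $\kappa>0$ and $0<\delta\le1/2$, set

$$\psi(X)=\Re\,\frac1{2\pi \mathrm i}\int_{\Re v=\Gamma+\delta}f_v(X)\Lambda(v)\,dv,\qquad \Lambda(v)=\frac{e^{\kappa(v-1)}}{v-1}\Big(\frac{1-e^{1-v}}{v-1}\Big)^{k_0}.\tag{2}$$

Vertical lines are oriented upward, and $k_0=c_1K+1$ with the universal integer $c_1$ of Lemma 1. The estimator $\widehat\eta^\pi$ is the average of $\psi(X)$ over the $N$ trajectories, clipped to $[0,1]$.

## 4 Theoretical Results

Throughout, $N$ exceeds a universal constant. Each upper bound uses Assumption 3 and one of Assumptions 1 and 2.

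**Assumption 1** (Coverage). Condition (1) holds.

**Assumption 2** (Pathwise coverage). $\mathbb P^\pi\{n_T(s)\le C\mu_U(s)\text{ for all }s\}\ge1-1/N$.

**Assumption 3** (Recurrence). Each $\mu_u(s)$ is either zero or at least $\ell^5$. For every $u$, under the behavior policy and given $U=u$, with probability at least $1-1/N$,

$$|n_t(s)-t\mu_u(s)/T|\le\mu_u(s)/\ell^3\quad\text{for all }s\text{ and }t\le T.$$

Assumption 2 holds for every target policy if $\mu_u(s)\ge T/C$ for all $s,u$. Assumption 3 concerns only the logged process. The following criterion accommodates i.i.d., Markov and periodic $W$.

**Proposition 2** (Mixing implies recurrence). Given $U=u$, let the logged $S_t$ be a Markov chain whose $\tau$-step laws from any two cells, at any time, are within total variation $1/2$. Suppose $|\mathbb E[n_t(s)\mid U=u]-t\varpi_u(s)|\le2\tau$ for some $\varpi_u$, which is automatic for a time-homogeneous chain. Suppose also that every nonzero $\mu_u(s)$ is at least $c\tau\ell^3\sqrt{T\log(KNT)}$, for a suitable universal $c$. Then Assumption 3 holds, with failure probability at most $N^{-2}$.

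Let $\varepsilon_W$ be the probability that $\widehat W$ and $W$ induce different partitions of the time points. Let $\vartheta_{u,w,o}$ be the logged law of $(A_t,Y_t)$ given $(U,W_t,O_t)=(u,w,o)$, and put

$$\Delta(w,w')=\mathbb E\sum_o\|\vartheta_{U,w,o}-\vartheta_{U,w',o}\|_2^2 .$$

**Proposition 3** (Recovery of the time labels). Suppose Assumption 3 holds. Suppose that all probabilities $\mathbb P(O_1=o\mid U)$ and $\mathbb P(O_{t+1}=o'\mid O_t=o,U,W)$ are at least $\rho\ge\ell^{-2}$. With probability at least $1-2/N$, times with equal labels lie in one component, and every link joins labels with $\Delta\le2r_N/\rho^4$. In particular, $\varepsilon_W\le2/N$ if $\Delta(w,w')>2r_N/\rho^4$ for all $w\ne w'$.

Finally, let $\sigma_W=\mathbb E|\eta^\pi(W)-\eta^\pi|$. This term also occurs in Yu et al., and is $O(T^{\alpha-1}+T^{-1/2})$ under their Assumption 5. It drops out of the bounds below if the estimand is $\eta^\pi(W)$.

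**Theorem 1** (Error bound under coverage). Suppose Assumptions 1 and 3 hold. Use the plug-in simulator with $\delta=1/2$, $\kappa=c_0K$ and $\Gamma=\max\{1,\ell/(16\kappa)\}$. For universal constants $c_0$ and $c$,

$$\mathbb E|\widehat\eta^\pi-\eta^\pi|\le cK^2\frac{C}{\log N}+\varepsilon_W+\sigma_W .$$

**Theorem 2** (Error bound under pathwise coverage). Suppose Assumptions 2 and 3 hold. Use the replay simulator with $\delta=1/\ell$, $\Gamma=C(1+7/\ell)$ and $\kappa=\ell/(2\Gamma)$. For a universal constant $c$,

$$\mathbb E|\widehat\eta^\pi-\eta^\pi|\le(\log N)^{cK}N^{-1/(2C)}+\varepsilon_W+\sigma_W .$$

Both theorems remain valid for any other estimator of the time labels. When $N$ is large relative to $T$, neither confounder has to be recoverable.

**Corollary 1** (No separation). Suppose Assumptions 1 and 3 hold, along with the positivity condition of Proposition 3 and $\pi_b\ge\rho$. If $T\le N^{1/10}$, the error of the estimator in Theorem 1 is at most $c_KC/\log N+\sigma_W$, with no condition on $\Delta$.

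**Theorem 3** (Minimax lower bounds). Fix $C>1$, and let $N\ge N_0(C)$ and $T\ge(\log N)^{10}$. Let $\mathcal O=\mathcal A=\{0,1\}$, and let $\pi$ always take action 1. Every estimator satisfies

- (a) $\sup\mathbb E|\widehat\eta-\eta^\pi|\ge cC/\log N$ over models obeying Assumptions 1 and 3, with $|\mathcal W|=1$ and $|\mathcal U|=O(\log N)$;
- (b) $\sup\mathbb E|\widehat\eta-\eta^\pi|\ge c_C(\log N)^{-2}N^{-1/(2C)}$ over models obeying Assumptions 2 and 3, with $|\mathcal W|=2$.

Here $c>0$ is universal. Both bounds hold even if $\pi_b$ is known and $W$ is deterministic and known.

These results have two implications.

1. **Horizon.** The minimax rates are the same for all $T\ge(\log N)^{10}$. Errors need not accumulate, but longer trajectories do not help either.
2. **Coverage.** Without confounding, $C$ multiplies the variance. Under pathwise coverage here, it sets the exponent: accuracy $\varepsilon$ costs about $\varepsilon^{-2C}$ trajectories. Under coverage in expectation, it costs $\exp\{\Theta(C/\varepsilon)\}$ for fixed $K$.

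## A Discussion

### A.1 Limitations

Recurrence excludes logged trajectories that are absorbed partway through. Proposition 1 shows that the value can then be unidentified. We do not claim that the dependence on $K$ or the powers of $\log N$ are sharp. The constants are large, and the estimator has not been tested numerically.

### A.2 Future work

It remains open whether Corollary 1 holds for all $T$, and which rates are attainable when observations or time-specific confounders are continuous.

## B Proofs

### B.1 Notations

The universal constant $c$ may change between lines. Subscripts $K$ and $C$ indicate dependence. For $\theta\ge0$ and $\Re v>0$, define complex numbers $Q_{\theta,v}(x)$ by

$$\sum_{x\ge0}Q_{\theta,v}(x)z^x=\exp\Big\{-\frac{2\theta(1-z)}{(v+1)-(v-1)z}\Big\}.$$

This function is analytic beyond the closed unit disc. Hence $Q_{\theta,v}$ has total mass 1 and mean $\theta$. Also, $Q_{\theta,1}=\mathrm{Poi}(\theta)$, and $Q_{0,v}$ is the point mass at zero. Comparing generating functions gives

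$$\mathbb E\,[z^x]\varphi_{v,\gamma}(z)^X=Q_{\theta,v}(x)\quad\text{for }X\sim\mathrm{Poi}(\theta/\gamma).\tag{3}$$

For a vector $\theta$, $Q_{\theta,v}$ denotes the product over coordinates. Each tail of $\mathrm{Poi}(m)$ at distance $x$ from its mean is at most $\exp\{-x^2/(2m+2x)\}$.

### B.2 Proof of Proposition 1

This is a competing-risks construction (cf. Tsiatis, 1975). Start in state 0, with reward $\mathbf 1\{O_t=0\}$. State 1 is absorbing, and logged actions there are uniform. In state 0, given $U=u$, let $(A_t,O_{t+1})$ take the values $(0,0),(1,0),(0,1),(1,1)$ with probabilities

$$\frac{1-1/T}{2},\qquad\frac{1-1/T}{2},\qquad\frac{1-u}{T},\qquad\frac uT .$$

A trajectory leaves state 0 at most once, so its probability is affine in $u$. Thus $U\equiv1/2$ and $U$ uniform on $\{0,1\}$ give the same data law.

Under the policy that always takes action 1, the exit probability is $2u/T+O(T^{-2})$. The value given $u$ therefore tends to $\int_0^1e^{-2ut}dt$. The two population values tend to $0.632\ldots$ and $0.716\ldots$.

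The expected logged frequencies of the two cells with action 1 tend to $(1-e^{-1})/2$ and $e^{-1}/2$. Both exceed $1/6$, which gives (1). ∎

### B.3 Proof of Proposition 2

Condition on $U=u$. The Doob martingale of $n_t(s)$ has increments at most $\sum_{j\ge0}2^{-\lfloor j/\tau\rfloor}=2\tau$. The same sum bounds $|\mathbb En_t(s)-t\varpi_u(s)|$ for a homogeneous chain with stationary law $\varpi_u$.

By Azuma's inequality, with probability at least $1-N^{-2}$,

$$\max_{s,t}|n_t(s)-\mathbb En_t(s)|\le\tau\sqrt{8T\log(2KTN^2)}.$$

Moreover, $|\mathbb En_t(s)-t\mu_u(s)/T|\le4\tau$. When $\mu_u(s)>0$, these two bounds sum to at most $\mu_u(s)/\ell^3$. Other cells are never visited. Finally, $\mu_u(s)\le T$ and the assumed lower bound force $\mu_u(s)\ge\ell^5$. ∎

### B.4 Proof of Proposition 3

By Assumption 3 for one trajectory, with probability at least $1-1/N$ every label that occurs does so at least $\ell^5/2\ge8\tau_0$ times. Condition on such a $W$.

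Given $U$ as well, the joint law of the four transitions in $M$ is within total variation $3(1-\rho)^{\tau_0-1}\le3/N$ of the product of its marginals. The summands lie in $[-2,2]$. By Hoeffding's inequality and a union bound, with probability at least $1-1/N$ every $M$ is within $r_N$ of

$$\mathbb E_U\sum_o\prod_{j=1}^4\mathbb P(O_{t_j}=o\mid U,W)\,\big\langle\vartheta_{U,W_{t_1},o}-\vartheta_{U,W_{t_2},o},\ \vartheta_{U,W_{t_3},o}-\vartheta_{U,W_{t_4},o}\big\rangle .$$

This vanishes if $W_{t_1}=W_{t_2}$, so distant times with equal labels are linked. Nearby times with equal labels are both linked to a third such time.

For any linked pair, we can choose $t_3,t_4$ with the labels of $t_1,t_2$, because the spacing rule excludes fewer than $6\tau_0$ times. The display is then at least $\rho^4\Delta(W_{t_1},W_{t_2})$ and at most $2r_N$. ∎

### B.5 Auxiliary lemmas

The first lemma is a quantitative version of classical bounds on convolution powers (Thomée, 1965). Its uniformity in $n$ and $\theta$ is what removes the horizon.

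**Lemma 1.** There is a universal integer $c_1$ such that the following hold for $H\ge2$ and $|v|\le H$.

(i) If $\gamma\ge1/H$ and $\Re v\ge\gamma+1/H$, then for every integer $n\ge0$ the coefficients $a_x=[z^x]\varphi_{v,\gamma}^n$ satisfy

$$\sum_x|a_x|\le H^{c_1},\qquad\sum_x|a_x|(x-\gamma n)^2\le H^{c_1}n .$$

(ii) If $\Re v\ge2/H$, then for every $\theta\ge0$,

$$\sum_x|Q_{\theta,v}(x)|\le H^{c_1},\qquad\sum_x|Q_{\theta,v}(x)|(x-\theta)^2\le H^{c_1}\theta .$$

*Proof.* (i) The case $n=0$ is trivial. Put $D(z)=(v+1)-(v-1)z$. On the closed unit disc,

$$|D(z)|\ge|v+1|-|v-1|=\frac{4\Re v}{|v+1|+|v-1|}\ge\frac2{H^2}.$$

Hence $|D|\ge H^{-2}$ for $|z|\le e^{1/(4H^3)}$. The function $\chi(\zeta)=\varphi_{v,\gamma}(e^\zeta)e^{-\gamma\zeta}$ is therefore analytic and bounded by $H^c$ for $|\Re\zeta|\le1/(4H^3)$. It satisfies $\chi(0)=1$ and $\chi'(0)=0$.

On the unit circle, $D(z)/(1-z)=v+(1+z)/(1-z)$ has real part $\Re v$. Thus

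$$|\varphi_{v,\gamma}(z)|^2=1-4\gamma(\Re v-\gamma)\,|1-z|^2/|D(z)|^2 .$$

This identity and Cauchy's estimate give a number $G=H^c$ such that $|\chi(\mathrm i\xi)|\le1-\xi^2/G$ for $|\xi|\le\pi$, and $|\chi''|\le G$ for $|\Re\zeta|\le1/G$. On that strip, $|\chi'(\zeta)|\le G|\zeta|$. For $|r|\le1/G$ and $|\xi|\le\pi$, it follows that

$$|\chi(r+\mathrm i\xi)|\le1-\frac{\xi^2}G+G|r|(|r|+|\xi|)\le\exp\Big(-\frac{\xi^2}{2G}+2G^3r^2\Big).$$

Cauchy's formula reads

$$a_x=\frac1{2\pi}\int_{-\pi}^{\pi}\chi(r+\mathrm i\xi)^n\,e^{(\gamma n-x)(r+\mathrm i\xi)}\,d\xi .$$

Take $|r|=1/(G^2\sqrt n)$, with the sign of $x-\gamma n$. Then

$$|a_x|\le c\sqrt{G/n}\,\exp\{-|x-\gamma n|/(G^2\sqrt n)\}.$$

Summing over $x$ proves (i).

(ii) Apply (3) and (i) with $\gamma=\Re v/2$. The first bound is immediate. The second sum is at most

$$2H^c\,\mathbb E[X+(\gamma X-\theta)^2]=2H^c\theta(1/\gamma+\gamma).$$

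Enlarging $c_1$ finishes the proof. ∎

**Lemma 2** (Extrapolation). Let $f:\mathbb N^K\to[0,1]$ be arbitrary, and let $X_j\sim\mathrm{Poi}(\theta_j/\Gamma)$ be independent. Put $\Phi(v)=\sum_xf(x)Q_{\theta,v}(x)$ and $H_v=2(1+|v|)/\delta$. For a universal $c_2$,

$$\sup|\psi|\le\delta^{-c_2K}e^{\kappa(\Gamma-1+\delta)},\tag{4}$$

$$\mathbb E\psi(X)=\Phi(1)+\Re\,\frac1{2\pi\mathrm i}\int_{\Re v=\delta}\Phi(v)\Lambda(v)\,dv,\tag{5}$$

$$\int_{\Re v=\delta}H_v^{c_1K}|\Lambda(v)|\,|dv|\le\delta^{-c_2K}e^{-\kappa(1-\delta)}.\tag{6}$$

Moreover, $|\Phi(v)|\le H_v^{c_1K}$ for $\Re v\ge\delta$. If $\kappa\ge k_0$, then $\int_{\Re v=\delta}\Lambda(v)\,dv=0$.

*Proof.* Lemma 1(ii) gives the bound on $\Phi$. It also shows that the series for $\Phi$ converges locally uniformly, so $\Phi$ is analytic for $\Re v>0$. On the line $\Re v=\Gamma+\delta$, Lemma 1(i) gives $|f_v|\le H_v^{c_1K}$, and (3) gives $\mathbb Ef_v(X)=\Phi(v)$.

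On both lines we have $|v-1|\ge\delta$, $H_v\le6|v-1|/\delta^2$ and $|1-e^{1-v}|\le4$. Therefore

$$H_v^{c_1K}|\Lambda(v)|\le(6/\delta^2)^{c_1K}\,4^{k_0}\,e^{\kappa(\Re v-1)}\,|v-1|^{-2}.$$

Integration proves (4) and (6).

Between the two lines, $\Phi\Lambda=O(|v|^{-2})$ at infinity. Its only singularity there is at $v=1$, with residue $\Phi(1)$. Fubini's theorem and the residue theorem give (5).

If $\kappa\ge k_0$, then $\Lambda$ is analytic and bounded by $2^{k_0}|v-1|^{-k_0-1}$ on $\Re v\le\delta$. Closing the contour to the left proves the last claim. ∎

For the next lemma, fix $(U,W,O_1)$ and write $p=p_U$. Let $g(p')$ be the value of $\pi$ under a transition law $p'$, and let $g=g(p)$. Put

$$\nu(s)=\mathbb E^\pi[n_T(s)\mid U,W,O_1],\qquad\mathcal S_+=\{s:\nu(s)>0\}.$$

Consider arrays $h(y\mid s)$, $s\in\mathcal S_+$, that sum to zero over $y$ and vanish where $p$ does. With expectations taken under $\pi$ and $p$, and with $0/0=0$, define

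$$\xi_t=\frac{h(Y_t\mid S_t)}{p(Y_t\mid S_t)},\qquad\dot g(h)=\mathbb E\Big[F\sum_t\xi_t\Big],\qquad\|h\|^2=\sum_{s\in\mathcal S_+}\nu(s)\sum_y\frac{h(y\mid s)^2}{p(y\mid s)} .$$

**Lemma 3** (Second-order expansion). The map $\dot g$ is linear and $|\dot g(h)|\le\|h\|$. If a transition law $p'$ equals $p+h$ on $\mathcal S_+$, then $|g(p')-g-\dot g(h)|\le7\|h\|^2$.

*Proof.* The $\xi_t$ are martingale differences, so $\mathbb E(\sum\xi_t)^2=\mathbb E\sum\xi_t^2=\|h\|^2$. This gives the first claim.

By induction on time, every path possible under $p'$ is possible under $p$. The likelihood ratio is $\prod(1+\xi_t)$. The remainder is thus $\mathbb E[FZ]$, where $Z=\prod(1+\xi_t)-1-\sum\xi_t$ has mean zero. Since $0\le F\le1$, we have $|\mathbb E[FZ]|\le\mathbb EZ_-$.

Let $E=\{\min_t\xi_t<-1/2\}$, so that $\mathbb P(E)\le4\|h\|^2$. Off $E$, the inequality $\log(1+\xi)\ge\xi-\xi^2$ gives $Z\ge-\sum\xi_t^2$. On $E$, we have $Z\ge-1-|\sum\xi_t|$. Cauchy–Schwarz now yields $\mathbb EZ_-\le(1+4+2)\|h\|^2$. ∎

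### B.6 Proof of Theorems 1 and 2

We may assume $K\le\ell$, and $\ell\ge16\kappa$ in Theorem 1, since the bounds are otherwise trivial. The construction is invariant under renaming labels, and the output lies in $[0,1]$. At a cost of $\varepsilon_W+\sigma_W$, we may therefore use the true labels and take $\eta^\pi(W)$ as the estimand.

**Step 1: Reduction to Poisson counts.** For one trajectory, let $\mathcal F$ be generated by $U$, $W$ and the first $t_0$ transitions. Write $\mu=\mu_U$.

Generate the rest of the trajectory from independent stacks. Stack $s$ is an i.i.d. sequence from $p(\cdot\mid s)$, and each visit to $s$ uses its next entry. Let $X^*(s,y)$ count outcome $y$ among the first $J_s$ entries. Given $\mathcal F$, these counts are independent Poisson variables with means $m(s)p(y\mid s)$. This holds for any behavior policy.

Let $\mathcal E\in\mathcal F$ be the event that the inequalities of Assumption 3 hold at $t=t_0$. On $\mathcal E$,

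$$(1-5/\ell)\mu(s)\le m(s)\le(1-3/\ell)\mu(s).\tag{7}$$

If they also hold at $t=T$, each cell receives at least $(1-2/\ell)\mu(s)$ visits after $t_0$. On $\mathcal E$, the variable $J_s$ exceeds this number with conditional probability at most $e^{-\ell^3/4}$. Hence $\mathcal E$ holds and $X=X^*$, except with probability at most $2/N$.

Let $B\ge1$ bound $|\psi|$. Given $W$, the $N$ summands are i.i.d., and $\eta^\pi(W)=\mathbb E(g\mid W)$. Consequently,

$$\mathbb E|\widehat\eta^\pi-\eta^\pi(W)|\le\frac{cB}{\sqrt N}+\mathbb E\Big[\mathbf 1_{\mathcal E}\,\big|\mathbb E\{\psi(X^*)\mid\mathcal F\}-g\big|\Big].\tag{8}$$

In the next two steps we condition on $\mathcal F$ and work on $\mathcal E$. We apply Lemma 2 with $\theta(s,y)=\theta(s)p(y\mid s)$, where $\theta(s)=\Gamma m(s)$.

**Step 2: The plug-in simulator.** Choose $c_0$ so that $\kappa\ge k_0$ and $2^{c_2K}e^{-\kappa/2}\le1$. By (4), we can take $B=e^{\kappa\Gamma}=N^{1/16}$.

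By Assumption 1, almost surely $\mu(s)>0$ on $\mathcal S_+$, and hence $\theta(s)>0$ there. For $x$ in the support of $Q_{\theta,v}$ and $s\in\mathcal S_+$, put

$$e_x(y\mid s)=\frac{x(s,y)-x(s)p(y\mid s)}{\theta(s)},\qquad V=\|e_x\|^2,\qquad V'=\sum_{s\in\mathcal S_+}\Big(1-\frac{x(s)}{\theta(s)}\Big)^2 .$$

We claim that

$$|f(x)-g-\dot g(e_x)|\le29(V+V').\tag{9}$$

If $V'>1/4$, the left side is at most $1+\sqrt V\le8V'+V$. Otherwise $x(s)\ge\theta(s)/2$ on $\mathcal S_+$. The plug-in law is then $p+h$ on $\mathcal S_+$, where $h(\cdot\mid s)=\theta(s)e_x(\cdot\mid s)/x(s)$. We have $\|h\|^2\le4V$ and $\|h-e_x\|^2\le4VV'$, so Lemma 3 gives (9).

An orthogonal decomposition within each cell shows that

$$V+V'\le\sum_{s\in\mathcal S_+}\{1+\nu(s)\}\sum_y\frac{\{x(s,y)-\theta(s,y)\}^2}{p(y\mid s)\,\theta(s)^2}.$$

The measure $Q_{\theta,v}$ has mass 1 and mean $\theta$, so it integrates $\dot g(e_x)$ to zero. By (9) and Lemma 1(ii), for $\Re v\ge1/2$,

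$$|\Phi(v)-g|\le H_v^{c_1K}\,\mathcal R,\qquad\mathcal R=29|\mathcal Y|\sum_{s\in\mathcal S_+}\frac{1+\nu(s)}{\theta(s)} .$$

At $v=1$ the measure is Poisson, and the same calculation gives $|\Phi(1)-g|\le\mathcal R$. Since $\kappa\ge k_0$, we may replace $\Phi$ by $\Phi-g$ inside the integral in (5). Then (6) gives

$$|\mathbb E\{\psi(X^*)\mid\mathcal F\}-g|\le2\mathcal R .$$

By (7), $\theta(s)\ge\Gamma\mu(s)/2$. Assumption 1 gives $\mathbb E[\nu(s)\mid U]\le C\mu(s)$, and necessarily $C\ge1$. Therefore

$$\mathbb E[\mathbf 1_{\mathcal E}\mathcal R]\le cKC/\Gamma\le cK^2C/\ell .$$

Substitution into (8) proves Theorem 1.

**Step 3: The replay simulator.** By (7), $\theta(s)\ge(1+1/\ell)C\mu(s)$. Under $Q_{\theta,1}$, urn $s$ contains a $\mathrm{Poi}(\theta(s))$ number of i.i.d. draws from $p(\cdot\mid s)$. Except with probability $Ke^{-\ell^3/4}\le1/N$, every urn has at least $C\mu(s)$ entries.

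Drawing without replacement reveals an i.i.d. sequence. The replay can therefore be coupled to a true trajectory under $\pi$ until it needs an empty urn. Hence

$$|\Phi(1)-g|\le1/N+\mathbb P^\pi\{n_T(s)>C\mu(s)\text{ for some }s\mid U,W,O_1\}.$$

By Assumption 2, the right side has expectation at most $2/N$.

Since $\kappa\delta\le1/2$, Lemma 2 permits $B=2\ell^{c_2K}N^{1/2-1/(2\Gamma)}$ and gives

$$|\mathbb E\{\psi(X^*)\mid\mathcal F\}-\Phi(1)|\le2\ell^{c_2K}N^{-1/(2\Gamma)}.$$

Finally, $N^{-1/(2\Gamma)}\le e^{7/2}N^{-1/(2C)}$. Substitution into (8) proves Theorem 2. ∎

### B.7 Proof of Corollary 1

Call a partition of $\mathcal W$ admissible if each block is connected by pairs with $\Delta\le2r_N/\rho^4$. By Proposition 3, with probability at least $1-2/N$, the labels $\widehat W$ arise from $W$ by merging along an admissible partition. There are at most $c_K$ partitions. It thus suffices to bound the error for $\eta^\pi(W)$ under each fixed admissible partition and sum the bounds.

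Fix one. Modify the model by giving all labels in a block the transition law of one representative, keeping $\pi_b$. Let $\zeta(u)$ be $T$ times the largest total variation change in $p_u(\cdot\mid s)$. Under either policy, the trajectory law given $(U,W)$ changes by at most $\zeta(U)$. Since $\pi_b\ge\rho$, the triangle and Cauchy–Schwarz inequalities give

$$\mathbb E\zeta(U)\le c_KT\rho^{-1}\sqrt{r_N/\rho^4}\le c_KN^{-1/8}.$$

Apply Steps 1 and 2 to the merged cells of the modified model, taking for $\mu_u$ the sums of the original expected counts. By positivity, a merged cell with $\mu_u=0$ has a label that almost surely never occurs. Recurrence now fails with probability at most $1/N+\zeta(u)$. Expected target counts are at most $C\mu_u(s)+T\zeta(u)$.

Returning to the original model changes the conditional mean of $\psi$ by at most $2B\zeta(U)$, and the conditional value by at most $\zeta(U)$. The variance bound is unchanged. The total additional error is at most

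$$c_K(N^{1/16}+T)N^{-1/8}\le c_KN^{-1/40}.\qquad∎$$

### B.8 Proof of Theorem 3

**Step 1: Reduction to Poisson mixtures.** In both constructions, $U=u\ge0$ enters only through independent trials that fail with probability $q$. A logged trajectory uses more than $n$ trials with probability at most $N^{-2}$, where $n$ is specified below.

Throw $\mathrm{Poi}(u)$ balls uniformly into $n$ boxes. Independently, each box is nonempty with probability $1-e^{-u/n}$, and has an odd count with probability $(1-e^{-2u/n})/2$. If $q$ is either of these numbers, a logged trajectory can be simulated from one $\mathrm{Poi}(u)$ variable, up to total variation $N^{-2}$.

By Le Cam's two-point bound, it suffices to find two laws $\Pi_0,\Pi_1$ of $U$ with the required gap in value, such that their $N$-fold Poisson mixtures are within total variation $1/2$.

**Step 2: Part (a).** Use the maintenance example with

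$$L=\lceil2\ell\rceil,\quad\lambda=\frac2{1+C},\quad\epsilon=\frac1{2500\lambda L},\quad n=\lceil2\lambda\epsilon T\rceil,\quad q=1-e^{-u/n},$$

where $0\le u\le L/20$. The logged probabilities $b_t=\mathbb P(O_t=1\mid U=u)$ satisfy $b_1=\epsilon$ and $b_{t+1}=(1-\lambda)\epsilon+\lambda(1-q)b_t$. Thus $0\le\epsilon-b_t\le q\epsilon/(1-\lambda)$. Both $q$ and $\epsilon$ tend to zero, uniformly in $u$ and $T$.

The cells $(o,a)=(1,1)$ and $(0,1)$ have expected logged counts $(1-o(1))\lambda\epsilon T$ and $(1-o(1))\lambda T$. Their expected target counts are at most $\epsilon T$ and $T$. Since $C\lambda>1$, Assumption 1 holds.

Action 0 couples any two copies of the logged chain, and every cell has $\mu_u(s)\ge c_CT/\ell$. Proposition 2 applies with $\tau=O_C(1)$. It gives Assumption 3 and the bound on the number of trials.

The value given $u$ is $\epsilon\phi(u)$, where $\phi(u)=T^{-1}\sum_{t=0}^{T-1}e^{-ut/n}$. We have $\phi(0)=1$ and $\phi(u_0)\le1/2$ at

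$$u_0=4n/T\le12\lambda\epsilon<1/(180L).$$

Suppose a polynomial of degree at most $L$ were within $1/8$ of $\phi$ on $[0,L/20]$. It would drop by at least $1/4$ on $[0,u_0]$. The Markov brothers' inequality bounds its derivative by $45L$, which is a contradiction.

We now use the duality between best approximation and moment matching (see Wu and Yang, 2016). If the best degree-$L$ uniform approximation error of a continuous function on an interval is $E_L$, there are two laws that share their first $L$ moments and give the function means differing by $2E_L$. They can be supported on the $L+2$ alternation points. These laws have values differing by at least $\epsilon/4\ge cC/\ell$.

Expanding $e^{-u}u^x/x!$ in powers of $u$ shows that their Poisson mixtures are within total variation

$$\sum_{j>L}\frac{(L/10)^j}{j!}\le\sum_{j>L}(e/10)^j\le N^{-2}.$$

This proves (a).

**Step 3: The model for part (b).** Choose an integer $k\ge0$ with $(2k+2)/(2k+1)<C$. Let $W$ repeat a pattern of period $P=2k+3$: one *work* step, $k$ *read* steps, one work step, and $k+1$ read steps. Start from $O_1=1$.

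- At a read step, the state is unchanged, the reward is $O_t$, and the logged action is 1.
- At a work step, the reward is zero and the logged action is $\mathrm{Bern}(\lambda)$, with $\lambda=(1+1/\ell)/C$. Action 0 redraws the state uniformly. Action 1 flips the state, except that it fails to do so with probability $q$.

Let $T_1$ be the number of work steps. Put $n=\lceil(1+1/\ell)\lambda T_1\rceil$ and $q=(1-e^{-2u/n})/2$, with $0\le u\le3\ell^2$.

The logged chain forgets its state geometrically fast, and the state becomes uniform. Proposition 2 again applies with $\tau=O_C(1)$, giving Assumption 3 and the bound on the number of trials. Up to $O_C(1)$, each work cell with action 1 has expected logged count $\lambda T/P$. Each read cell with action 1 has expected logged count $(k+\frac12)T/P$.

Under $\pi$, a period without failures visits each such work cell once and each such read cell at most $k+1$ times. The number of failures is binomial with mean at most $3C\ell^2$. It is therefore at most $\ell^3$ with probability at least $1-1/N$. Since $T/\ell\gg\ell^3$, the choices of $\lambda$ and $k$ give Assumption 2.

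Let $r_j$ be the number of read steps directly after the $j$th work step. Under $\pi$, at those steps, $\mathbb E[2O_t-1\mid U=u]=(-1)^j(1-2q)^j$. The value given $u$ is thus

$$\eta(u)=\frac{T-T_1}{2T}+\frac1{2T}\sum_{j=1}^{T_1}(-1)^jr_j\,e^{-2uj/n}.\tag{10}$$

**Step 4: The priors for part (b).** Put $\beta=1/\ell$ and $b=(1+\beta)\log(10N)$. With $\mathsf J_0$ the Bessel function, define

$$\widetilde\Pi_0(du)=\beta e^{-\beta u}du,\qquad\widetilde\Pi_1(du)=\{1+\mathsf J_0(2\sqrt{bu})\}\,\widetilde\Pi_0(du).$$

The second measure is nonnegative because $|\mathsf J_0|\le1$. Termwise integration of the Bessel series gives

$$\mathcal L(\zeta):=\int e^{-\zeta u}\,d(\widetilde\Pi_1-\widetilde\Pi_0)=\frac\beta{\zeta+\beta}\,e^{-b/(\zeta+\beta)}.$$

Restrict both measures to $[0,3\ell^2]$ and normalize them to obtain $\Pi_0$ and $\Pi_1$. Since $\mathcal L(0)\le N^{-3}$, this changes each measure by $O(N^{-3})$ in total variation.

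The Poisson mixture of $\widetilde\Pi_0$ is $P_0(x)=\beta(1+\beta)^{-x-1}$. That of $\widetilde\Pi_1$ is $P_0(x)+d_x$, where $\sum_xd_xz^x=\mathcal L(1-z)$. On the circle $|z|=\sqrt{1+\beta}$,

$$\Re\frac1{1+\beta-z}\ge\frac1{2(1+\beta)},$$

and the average of $\beta^2/|1+\beta-z|^2$ is $\beta/(1+\beta)$. Parseval's identity yields

$$\sum_x\frac{d_x^2}{P_0(x)}=\frac{1+\beta}\beta\sum_xd_x^2(1+\beta)^x\le e^{-b/(1+\beta)}=\frac1{10N}.$$

The Poisson mixtures of $\Pi_0$ and $\Pi_1$ are therefore at Hellinger distance at most $(10N)^{-1/2}+O(N^{-3/2})$. Their $N$-fold products are within total variation $1/2$.

By (10), the difference in value is

$$\frac1{2T}\sum_{j=1}^{T_1}(-1)^jr_j\,\mathcal L(2j/n)+O(N^{-3}).$$

We have $2T_1/n=2C+O_C(1/\ell)$, and $\mathcal L$ is positive and increasing on $[0,b-\beta]$. A complete period with work steps $j-1$ and $j$ therefore contributes at least $\mathcal L(2j/n)$ to the sum. An incomplete final period contributes at least $-k\mathcal L(2T_1/n)$.

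For $(1-1/\ell)T_1\le j\le T_1$, the number $\mathcal L(2j/n)$ is within constant factors, depending on $C$, of $\ell^{-1}N^{-1/(2C)}$. At least $c_CT/\ell$ complete periods have $j$ in this range. The difference in value is thus at least $c_C\ell^{-2}N^{-1/(2C)}$, which proves (b). ∎
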